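\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\allowdisplaybreaks
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\deff}{d_{\mathrm{eff}}}
\newcommand{\rt}{r_{\mathrm{tail}}}
\newcommand{\rv}{r_{\mathrm{var}}}
\newcommand{\rl}{r_{\mathrm{loc}}}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{\bf The Effective Dimension of Extremal Random Forests}
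\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Extremal random forests (ERF) estimate extreme conditional quantiles by fitting a generalized Pareto distribution with forest weights. They are known to be consistent. We determine how fast they can converge, whatever the splitting rule. The predictors are uniform in a fixed dimension $p$, and the response has a heavy tail with second-order exponent $\rho$ that depends in a Lipschitz way on $d$ unknown coordinates. For the unpenalized ERF with honest trees on all subsamples, polynomial tuning parameters and a sufficiently accurate threshold, we find the exact worst-case rate exponent, both for the shape parameter and for quantiles beyond the range of the data. After tuning it equals $1/(2+1/\rho+\deff)$, where $\deff=d$ would be minimax optimal. Splitting at fixed quantile levels, as ERF does, gives $\deff=p$. Other rules repair this only in part. At a fixed test point the best rule has $\deff=\min(p,d+2+1/\rho)$ if the leaves are bounded, and $\deff=\min(p,d+1/\rho)$ if they may grow but the subsample remains smaller than the number of exceedances. At a random test point, and for $d<p$, bounded leaves permit the minimax exponent if and only if $d\ge 4+2/\rho$.

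\medskip
{\it Keywords:} extreme quantiles; lower bounds; random forests; sparsity; subsampling.

\section{Introduction}\label{sec:intro}

Extreme quantile regression asks for the quantile $Q_x(\tau)$ of a response $Y$ given $X=x\in\R^p$ at a level $\tau$ so high that hardly any observation exceeds it. The extremal random forest (ERF) of \citet{gte} fits a generalized Pareto distribution (GPD) to about $k$ of the $n$ observations, namely those above an intermediate conditional quantile. It localizes the fit with the weights of an honest forest whose trees are grown on subsamples of size $s$. The reason to prefer a forest to a kernel is that trees can ignore irrelevant predictors, and the simulations of that paper have up to $40$ predictors of which one matters. The accompanying theory shows that the estimated GPD parameters are consistent for heavy tails when $k$ and $s$ are powers of $n$ with $s/k\to0$. It gives no rate, and so it does not say whether the forest gains anything from sparsity.

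In this paper we ask how far that theorem can be strengthened. Suppose that the conditional distribution depends on $d$ unknown coordinates, and that at tail probability $t$ the Pareto approximation has an error of order $t^\rho$. Under Lipschitz conditions, the best rate exponent available to any method is $1/(2+1/\rho+d)$. There are two obstacles between ERF and this benchmark.

The first obstacle is the splitting criterion. A predictor can change the shape parameter by $\delta$ while affecting only a fraction $\delta^{1/\rho}$ of the responses. Splits chosen at the quantile levels $0.1$, $0.5$ and $0.9$ do not react to such a predictor. In the worst case they lead to the rate of the full dimension $p$.

One would expect a criterion that looks at the tail to solve the problem. The second obstacle, which is our main finding, applies to every criterion. Each tree has to discover the relevant predictors from its own subsample, and averaging the trees does not pool their evidence. To notice an effect of size $\delta$ near a given point, a tree needs $s\ge\delta^{-(2+1/\rho+d)}$ observations. If the leaves are bounded, the forest then needs $k\ge\delta^{-2}s$ exceedances to reduce the noise to $\delta$, and $n\ge\delta^{-1/\rho}k$ observations to make the GPD accurate. The cost $\delta^{-(2+1/\rho)}$ of estimating a tail is therefore paid twice. We show that no splitting rule avoids this, except by refining all $p$ coordinates, and we construct rules that match the bound. At a random test point a tree can use evidence from the whole predictor space. A critical sparsity $d=4+2/\rho$ then appears, and it is the problems with \emph{fewer} relevant predictors for which bounded leaves are suboptimal. Table~\ref{tab} collects the results. They hold for uniform predictors, polynomial tuning parameters and a sufficiently accurate threshold.

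We are not aware of earlier lower bounds or exact rates for forest-weighted extreme value estimators. \citet{vid} study the consistency of a block maxima version of ERF, and \citet{farkas} analyze single GPD trees. For mean regression, \citet{biau} and \citet{klus} obtain rates that depend only on $d$ for forests whose splits are assumed to concentrate on the relevant coordinates, and \citet{sz} prove sparse rates for greedy honest forests with binary predictors. The negative results concern nonadaptive forests \citep{linjeon}, extreme choices of the subsample size \citep{tang}, single trees \citep{tay}, greedy splits \citep{tkb}, blind random splits \citep{bps} and deep bootstrap forests \citep{csw}. Our bound comes from the information in one subsample, and it covers all honest rules regardless of their computational cost. The proofs borrow the idea of hiding a perturbation far in the tail from \citet{hw}, the mixture method of nonparametric testing from \citet{is}, and the projection of a forest from \citet{wa}.

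\section{Background}\label{sec:background}

\subsection{Heavy Tails with Few Relevant Predictors}

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$ with $Y>0$. We work with the quantile function on the logarithmic scale, $q_x(z)=\log Q_x(1-e^{-z})$, $z>0$. Fix integers $1\le d\le p$ and constants $\rho>0$, $L\ge1$ and $0<\xi_-<\xi_+$.

\begin{assumption}[Sparse heavy-tailed model]\label{ass:model}
The predictor $X$ is uniform on $[0,1]^p$. Each $q_x$ is strictly increasing and
\begin{equation}\label{eq:model}
q_x(z)=\log c(x)+\xi(x)z+\int_0^z\alpha_x(e^v)\dd v,
\end{equation}
where $\xi(x)\in[\xi_-,\xi_+]$, $|\log c(x)|\le L$ and $|\alpha_x(y)|\le Ly^{-\rho}$ for $y\ge1$. The functions $\xi$, $\log c$ and $x\mapsto\alpha_x(y)$ are $L$-Lipschitz. They depend on $x$ only through $x_S$, for an unknown set $S$ of $d$ coordinates.
\end{assumption}

We write $\cP$ for the class of these distributions. The representation \eqref{eq:model} and the Lipschitz conditions are taken from Assumption~3 of \citet{gte}. The polynomial bound on $\alpha_x$ is a standard second-order condition.

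\subsection{Honest Forests and Splitting Rules}\label{sec:forests}

A tree $b$ receives a randomly ordered subsample of even size $s$, divided into halves $\cI$ and $\cJ$. A \emph{splitting rule} is any measurable procedure that uses $(X_i,Y_i)_{i\in\cJ}$, $(X_i)_{i\in\cI}$ and independent randomness to partition $[0,1]^p$ recursively into rectangles, each containing between $\kappa$ and $2\kappa-1$ of the points $X_i$, $i\in\cI$. These are the double-sample trees of \citet{wa}. The tree weights $w_{i,b}(x)$ are uniform on the indices $i\in\cI$ in the leaf of $x$. The forest weight $w_i(x)$ is the average of $w_{i,b}(x)$ over all ordered subsamples and over the randomness of the rule. The theory of \citet{gte} also concerns forests on all subsamples. The number of leaves of a tree is of order $m=s/\kappa$.

We call a rule \emph{regular} if every child receives at least one third of the $\cI$-points of its parent and, at every split, each coordinate has a probability bounded away from zero of being chosen. Conditions of this kind are imposed by \citet{atw} and \citet{gte}.

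We call a rule \emph{central} if there is a fixed $\tau_0\in(0,1)$ with the following property. In a node with $N$ points of $\cJ$, let $y_0$ be the $\lceil\tau_0N\rceil$th smallest of their responses. The decision whether and where to split the node depends on the responses only through the pairs $(\min(Y_i,y_0),\1\{Y_i>y_0\})$ of these $N$ points. The quantile criterion of \citet{atw}, which ERF uses, labels the responses by their position relative to the $0.1$, $0.5$ and $0.9$ quantiles of the node. It is central with $\tau_0=0.9$.

\subsection{Extremal Random Forests}

Let $\tau_n=1-k/n$, let $\hat Q_x(\tau_n)$ be a threshold function, and put $Z_i=(Y_i-\hat Q_{X_i}(\tau_n))_+$. Let $\tilde w_i$ be proportional to $w_i(x)\1\{Z_i>0\}$ with sum one. The weighted GPD likelihood equations are
\begin{equation}\label{eq:foc}
\sum_i\tilde w_i\log(1+\xi Z_i/\sigma)=\xi,\qquad
\sum_i\frac{\tilde w_i}{1+\xi Z_i/\sigma}=\frac1{1+\xi}.
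\end{equation}
\citet{gte} find a consistent solution with $\sigma/\xi$ close to $\hat Q_x(\tau_n)$. Accordingly, we let $(\hat\sigma(x),\hat\xi(x))$ be a positive solution that minimizes $|\log\{\sigma/(\xi\hat Q_x(\tau_n))\}|$. The extreme quantile estimator is
\begin{equation}\label{eq:extrap}
\hat Q_x(\tau)=\hat Q_x(\tau_n)+\frac{\hat\sigma(x)}{\hat\xi(x)}
\bigg[\Big(\frac{1-\tau_n}{1-\tau}\Big)^{\hat\xi(x)}-1\bigg].
\end{equation}
Throughout, $\tau=1-n^{-\beta_\tau}$ for a fixed $\beta_\tau\ge1$.

\section{Rates of Convergence}\label{sec:rates}

\subsection{The Lower Bound}

We consider the two errors
\[
|\hat\xi(x)-\xi(x)|\qquad\text{and}\qquad|\log\{\hat Q_x(\tau)/Q_x(\tau)\}|,
\]
which are set to infinity if \eqref{eq:foc} has no positive solution. Every statement below holds for each of them. The test point $x$ is either \emph{fixed} in $[0,1]^p$, or \emph{random}, which means uniform and independent of the data. An estimator \emph{attains the exponent} $r$ if
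\[
\sup_{P\in\cP}\P(\text{error}>n^{-r})\to0,\qquad n\to\infty.
\]
By Markov's inequality, a lower bound at a random point is also a lower bound for the mean integrated squared value of the error.

\begin{assumption}[Polynomial tuning]\label{ass:tuning}
We have $k=n^{\beta_k}$, $s\asymp n^{\beta_s}$ and $m\asymp n^{\beta_m}$, where $0<\beta_m\le\beta_s<1$ and $\beta_m<\beta_k<1$.
\end{assumption}

The leaves are bounded if and only if $\beta_m=\beta_s$. Theorem~1 of \citet{gte} requires $\beta_s<\beta_k$. We leave this condition out so that its cost can be measured.

\begin{assumption}[Accuracy of the threshold]\label{ass:threshold}
For some $\gamma\in(0,\infty]$ and $\eta=n^{-\gamma}$,
\[
\sup_{P\in\cP}\P\Big(\sup_x|\log\{\hat Q_x(\tau_n)/Q_x(\tau_n)\}|>\eta\Big)\to0.
\]
\end{assumption}

The threshold may be fitted on the same data as the forest. The case $\gamma=\infty$ provides ERF with the true intermediate quantile. Define
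\begin{equation}\label{eq:Gamma}
\Gamma=\begin{cases}2+1/\rho+d&\text{for a fixed test point},\\
2+1/\rho+d/2&\text{for a random test point},\end{cases}
\end{equation}
and the three exponents
\begin{equation}\label{eq:exponents}
\rt=\rho(1-\beta_k),\qquad \rv=\frac{\beta_k-\beta_m}2,\qquad
\rl=\max\Big\{\frac{\beta_m}p,\ \min\Big(\frac{\beta_m}d,\frac{\beta_s}\Gamma\Big)\Big\}.
\end{equation}
They describe the GPD approximation, the variance and the localization, respectively. Put
\[
r^*=\min(\rt,\rv,\rl),\qquad r^*_{\mathrm c}=\min(\rt,\rv,\beta_m/p).
\]

\begin{theorem}[Lower bound for every splitting rule]\label{thm:lower}
Suppose that Assumptions~\ref{ass:model}--\ref{ass:threshold} hold with $\gamma>r^*$. For every sequence of splitting rules and every $r>r^*$, ERF satisfies
\[
\liminf_{n\to\infty}\ \sup_{P\in\cP}\P(\text{\rm error}>n^{-r})>0,
\]
and at a fixed test point the limit is one. For central rules the same statement holds with $r^*_{\mathrm c}$ in place of $r^*$ throughout.
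\end{theorem}

The rules need not be regular, and they may know the constants of the model and the test point. All distributions used in the proof belong to one family.

\begin{example}\label{ex:hard}
Let $\delta>0$ be small, $t=\delta^{1/\rho}$ and $z_0=\log(1/t)$. Call $\varphi:[0,1]^p\to[0,\delta]$ \emph{admissible} if it is $1$-Lipschitz and depends on at most $d$ coordinates. Let $P_\varphi$ be the law of $(X,Y)$ with $X$ uniform and
\begin{equation}\label{eq:hard}
\log Y=\xi_-E+\varphi(X)(E-z_0)_+,
\end{equation}
where $E$ is standard exponential and independent of $X$. Then \eqref{eq:model} holds with $c=1$, $\xi=\xi_-+\varphi$ and $\alpha_x(e^z)=-\varphi(x)\1\{z<z_0\}$. Since $\delta=e^{-\rho z_0}$, we have $P_\varphi\in\cP$. The predictors have no effect below the quantile of level $1-t$, and above it the tail is exactly Pareto.
\end{example}

\subsection{A Matching Splitting Rule}

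The bound is reached by trees that first test, on their own half-sample $\cJ$, which predictors affect the tail, and then make median splits that cycle through those predictors. Cyclic splitting is used for mean regression by \citet{zjb}. At a random test point we use quadratic test statistics in the spirit of \citet{is} and \citet{cd}, applied to indicators of tail events.

\begin{theorem}[The lower bound is sharp]\label{thm:upper}
Suppose that Assumptions~\ref{ass:model} and~\ref{ass:tuning} hold.
\begin{itemize}
\item[(a)] There is a threshold computed from the data that satisfies Assumption~\ref{ass:threshold} for every $\gamma<\beta_k/(d+2)$. Moreover, $r^*\le\beta_k/(d+2)$.
\item[(b)] Let $0<r<r^*$ and let Assumption~\ref{ass:threshold} hold with $\gamma>r$. There is a regular splitting rule, which does not depend on $S$ or on the location of the test point, with which ERF attains the exponent $r$. If $r<r^*_{\mathrm c}$, the rule can be chosen central.
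\end{itemize}
\end{theorem}

The upper bound thus needs no oracle. The threshold in (a) is also accurate enough for Theorem~\ref{thm:lower}, except when the exponent in that theorem equals $\beta_k/(d+2)$.

\subsection{Effective Dimension}

For a family of rules and tuning parameters, write the supremum of the exponents attained by its members as
\[
\frac1{2+1/\rho+\deff}.
\]

\begin{cor}\label{cor}
Under Assumptions~\ref{ass:model} and~\ref{ass:tuning}, the effective dimensions of ERF with the true threshold are those in Table~\ref{tab}. Every exponent below the corresponding supremum is also attained with a threshold computed from the data. No estimator computed from the data attains an exponent larger than $1/(2+1/\rho+d)$.
\end{cor}

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Rules&Restriction&Fixed test point&Random test point\\
\midrule
central&none&$p$&$p$\\
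all&bounded leaves&$\min\{p,\,d+2+1/\rho\}$&$\min\{p,\,\max(d,\,d/2+2+1/\rho)\}$\\
all&$s/k\to0$&$\min\{p,\,d+1/\rho\}$&$\min\{p,\,\max(d,\,d/2+1/\rho)\}$\\
all&none&$d$&$d$\\
\bottomrule
\end{tabular}
\caption{The effective dimension $\deff$ after optimal tuning within Assumption~\ref{ass:tuning}.}
\label{tab}
\end{table}

Let $d<p$. At a fixed point, the condition $s/k\to0$ of the consistency theorem always excludes the minimax exponent. At a random point it does so exactly when $d<2/\rho$, and bounded leaves do so exactly when $d<4+2/\rho$. If $1/\rho\ge p$, so that the Pareto limit is approached slowly, then no rule with $s/k\to0$ gains anything from sparsity. The last row shows that the GPD likelihood and honesty are not at fault. The minimax exponent is recovered once the splits look at the tail, the leaves grow and the subsamples may be larger than $k$.

\begin{example}
Take $p=40$, $d=1$ and $\rho=1/2$, the second-order exponent of Student's $t$-distribution with four degrees of freedom. These values are suggested by the running example of \citet{gte}. At a fixed point, the four rows of Table~\ref{tab} give the exponents $1/44$, $1/9$, $1/7$ and $1/5$.
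\end{example}

\begin{remark}
We comment on the scope of the results.
\begin{itemize}
\item[(i)] The bounds are worst-case bounds, and the least favorable distributions depend on $n$. They are compatible with good performance when the relevant predictors also act on the center of the distribution, as in the main simulations of \citet{gte}.
\item[(ii)] It is essential that a tree sees only its own subsample. Theorem~\ref{thm:lower} does not apply if the predictors are first screened on the full sample.
\item[(iii)] The rules in Theorem~\ref{thm:upper} use $d$, $\rho$ and the uniformity of the design. We determine exponents and not logarithmic factors. We do not treat the penalized likelihood, finitely many trees or subsamples proportional to $n$.
\end{itemize}
\end{remark}

\appendix
\section{Proofs}

Throughout, $n$ is large. The letters $c,C$ denote positive constants that depend only on the constants of the model and on the fixed exponents. We write $a\lesssim b$ if $a\le C(\log n)^Cb$. All bounds, including $O_\P$ and $o_\P$, are uniform in the distribution and in $x$. The volume of a set $A$ is $|A|$. We represent $\log Y_i=q_{X_i}(E_i)$ with standard exponential $E_i$ independent of $X_i$, and put $z_n=\log(n/k)$ and $z^*=\beta_\tau\log n$. Elementary properties of $q_x$ are collected in Lemma~\ref{lem:model}.

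\subsection{Random forests}

For a function $g(y,e)$, let $\bar g(y)=\E g(y,E)$ and
\[
F(g)=\sum_iw_i(x)g(X_i,E_i),\qquad F_b(g)=\sum_{i\in\cI}w_{i,b}(x)g(X_i,E_i).
\]
Since $w_{i,b}\le1/\kappa$, the probability measure $A\mapsto\E F_b(\1_A)$ on $[0,1]^p$ has a density $K$ with
\begin{equation}\label{eq:K}
K(y)=\frac s2\,\E[w_{1,b}(x)\mid X_1=y,\,1\in\cI]\le m.
\end{equation}
This density depends on $x$, on the rule and on the distribution.

\begin{lemma}[Moments of a forest]\label{lem:forest}
We have $\E F(g)=\int K\bar g$,
\[
\V F(g-\bar g)\le\frac mn\sup_y\V g(y,E)\qquad\text{and}\qquad
\V F(\bar g)\le\frac sn\sup_y\bar g(y)^2.
\]
\end{lemma}

\begin{proof}
Given the inputs of the rule, the $E_i$, $i\in\cI$, are independent standard exponentials. This gives the mean. Since $\sum_iw_{i,b}^2\le1/\kappa$, it also gives $\V F_b(g-\bar g)\le\kappa^{-1}\sup_y\V g(y,E)$. The forest is a $U$-statistic of order $s$ whose kernel is a conditional expectation of the tree. Hence its variance is at most $s/n$ times that of the tree \citep{hoef}.
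\end{proof}

\begin{lemma}[Sums over rectangles]\label{lem:rect}
Let $N\le n$ and $0\le g\le1$, and put $N_R=N\,\E[g(X,E)\1\{X\in R\}]$. With probability $1-O(1/n)$, all rectangles $R$ satisfy
\[
\Big|\sum_{i=1}^Ng(X_i,E_i)\1\{X_i\in R\}-N_R\Big|\le\frac{N_R}{\log n}+\log^3n.
\]
In particular, with probability $1-O(1/n)$ all leaves of a tree have volume at most $C(\log^3n)/m$.
\end{lemma}

\begin{proof}
For one rectangle, Bernstein's inequality gives the bound with $\frac12\log^3n$ as last term, except with probability $2\exp(-c\log^2n)$. Apply this to the polynomially many rectangles with corners on the grid of mesh $n^{-2}$. Any rectangle lies between two of them whose volumes differ by $O(n^{-2})$. For the last claim take $g=1$ and the half-sample $\cI$.
\end{proof}

A rectangle that contains $x$ and has volume at most $v\le1/2$ is a subset of
\begin{equation}\label{eq:cross}
\mathcal H_v=\Big\{y\in[0,1]^p:\prod_j|y_j-x_j|\le v\Big\},\qquad
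|\mathcal H_v|\le Cv\log^{p-1}(1/v).
\end{equation}
The next lemma follows the arguments of \citet{linjeon} and \citet{wa}.

\begin{lemma}[Fluctuations of a forest]\label{lem:clt}
Let $\chi$ be a fixed function with $\E\chi(E)=0$, $\E\chi(E)^2=1$ and $\E|\chi(E)|^3<\infty$. Put $g(e)=(n/k)\1\{e>z_n\}\chi(e-z_n)$ and $\varsigma^2=k^{-1}\int K^2$. Then $m/k\lesssim\varsigma^2\le m/k$, and $F(g)/\varsigma$ is asymptotically standard normal, uniformly in $x$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:rect} and \eqref{eq:cross}, $K$ has mass $1-o(1)$ on a set of volume $\lesssim1/m$. The Cauchy--Schwarz inequality and \eqref{eq:K} give $m\lesssim\int K^2\le m$.

The conditional mean of $F_b(g)$ given $(X_1,E_1)$ is zero if $1\in\cJ$, and it is $2K(X_1)g(E_1)/s$ if $1\in\cI$. The H\'ajek projection of $F(g)$ is therefore $n^{-1}\sum_iK(X_i)g(E_i)$, with variance $\varsigma^2$. By the Hoeffding decomposition, the remainder has variance at most $(s/n)^2\,\V F_b(g)\le(s/n)(m/k)=o(\varsigma^2)$. The Lyapunov ratio of the projection is at most
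\[
Ck^{-1/2}\Big(\int K^3\Big)\Big(\int K^2\Big)^{-3/2}\le Cm\Big(k\int K^2\Big)^{-1/2}\lesssim(m/k)^{1/2},
\]
which tends to zero.
\end{proof}

\subsection{The likelihood equations}

Let $\psi_0=1$, $\psi_1(v)=\log(1+v)$, $\psi_2(v)=(1+v)^{-1}$ and $\psi_3(v)=(1+v)^{-2}$. Each $\psi_j$ is $2$-Lipschitz as a function of $\log(1+v)$ and as a function of $\log v$, for $v>0$. Define
\[
V_i=\frac{Z_i}{Q_x(\tau_n)},\qquad M_j=\frac nk\sum_iw_i(x)\1\{Z_i>0\}\psi_j(V_i),
\]
and let $V_i^\circ$ and $M_j^\circ$ be the same quantities with the true threshold. Put $\Psi_j(\xi,u)=\E\psi_j(e^u(e^{\xi E}-1))$ and $\mu_j(\xi)=\Psi_j(\xi,0)$. Then $\mu_0,\dots,\mu_3$ equal $1$, $\xi$, $(1+\xi)^{-1}$ and $(1+2\xi)^{-1}$. By dominated convergence the $\Psi_j$ are twice continuously differentiable. The Jacobian of $(\Psi_1,\Psi_2)$ at $(\xi,0)$ is
\[
\Sigma_\xi=\begin{pmatrix}1&\xi/(1+\xi)\\-(1+\xi)^{-2}&-\xi/\{(1+\xi)(1+2\xi)\}\end{pmatrix},
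\qquad\det\Sigma_\xi=\frac{-\xi^3}{(1+\xi)^3(1+2\xi)}.
\]
We use the reduction of \eqref{eq:foc} to one equation, as in \citet{grim}, \citet{zhou} and \citet{gte}.

\begin{lemma}[Linearization]\label{lem:lin}
For a reference value $\xi\in[\xi_-,\xi_+]$, let $\Delta_j=M_j/M_0-\mu_j(\xi)$ and $\Delta=\max_{j\le3}|\Delta_j|$. Suppose that $\Delta\le c$ and $|\log\{\hat Q_x(\tau_n)/Q_x(\tau_n)\}|\le\eta$. Then the estimator exists and, with $\hat u=\log\{\hat\sigma/(\hat\xi Q_x(\tau_n))\}$,
\begin{align}
(\hat\xi-\xi,\hat u)^\top&=\Sigma_\xi^{-1}(\Delta_1,\Delta_2)^\top+O(\Delta^2),\label{eq:lin}\\
\log\hat Q_x(\tau)&=q_x(z_n)+\hat\xi\,(z^*-z_n)+\hat u+O\big((\Delta+\eta)n^{-c}\big).\label{eq:linQ}
\end{align}
\end{lemma}

\begin{proof}
Let $a_j(u)=\sum_i\tilde w_i\psi_j(e^{-u}V_i)$ and $\Phi=(1+a_1)a_2-1$. The equations \eqref{eq:foc} say that $\Phi(\hat u)=0$ and $\hat\xi=a_1(\hat u)$. We have $a_1'=a_2-1$ and $a_2'=a_2-a_3$, and the first two derivatives of $a_1$ and $a_2$ are bounded by one. Hence $|\Phi''|\le C$ on $[-1,1]$, and
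\[
\Phi(0)=O(\Delta),\qquad\Phi'(0)=\frac{\xi^3}{(1+\xi)^2(1+2\xi)}+O(\Delta).
\]
So $\Phi$ has exactly one zero in a fixed neighborhood of the origin, and this zero is $O(\Delta)$. It is the one selected, because $\Delta$ and $\eta$ are small. Expanding $a_1(\hat u)=\hat\xi$ and $a_2(\hat u)=(1+\hat\xi)^{-1}$ gives \eqref{eq:lin}. Finally, \eqref{eq:extrap} can be written as
\[
\hat Q_x(\tau)=Q_x(\tau_n)\,e^{\hat u+\hat\xi(z^*-z_n)}
\Big[1+\Big(e^{-\hat u}\frac{\hat Q_x(\tau_n)}{Q_x(\tau_n)}-1\Big)e^{-\hat\xi(z^*-z_n)}\Big],
\]
and $z^*-z_n\ge\log k$. This proves \eqref{eq:linQ}.
\end{proof}

\begin{lemma}[Weighted moments]\label{lem:mom}
Let $\bar\psi_j(y)=\E[\psi_j(V_1^\circ)\mid X_1=y,E_1>z_n]$ and $D(y)=|\xi(y)-\xi(x)|+|q_y(z_n)-q_x(z_n)|$. Then $D\le C\log n$ and
\begin{align}
|\bar\psi_j(y)-\mu_j(\xi(x))|&\le C\{D(y)+(k/n)^\rho\},\label{eq:m1}\\
M_j^\circ-F(\bar\psi_j)&=O_\P\big((1+\sup D)(m/k)^{1/2}\big),\label{eq:m2}\\
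M_j-M_j^\circ&=O_\P\Big(\eta+\int KD\,\1\{D>1\}\Big).\label{eq:m3}
\end{align}
\end{lemma}

\begin{proof}
Given $X_1=y$ and $E_1>z_n$, the excess $E=E_1-z_n$ is standard exponential. By Lemma~\ref{lem:model},
\[
V_1^\circ=e^{q_y(z_n)-q_x(z_n)}\big(e^{\xi(y)E+O((k/n)^\rho)}-1\big).
\]
The two Lipschitz properties of $\psi_j$ give \eqref{eq:m1}. They also bound the conditional second moment of $\psi_j(V_1^\circ)$ by $C(1+D(y))^2$, so \eqref{eq:m2} follows from Lemma~\ref{lem:forest}.

If the threshold has accuracy $\eta$, then $|V_i-V_i^\circ|\le2\eta e^{D(X_i)}$. Since $q_y$ has slope at least $\xi_-/2$ at large levels, $|\1\{V_i>0\}\psi_j(V_i)-\1\{V^\circ_i>0\}\psi_j(V^\circ_i)|$ is at most
\[
\1\{|E_i-z_n|\le C\eta\}+2\cdot\1\{E_i\ge z_n-C\eta\}\log\big(1+2\eta e^{D(X_i)}\big).
\]
This is a function of $(X_i,E_i)$ alone, and its conditional mean is at most $C(k/n)(\eta+D\1\{D>1\})$. Lemma~\ref{lem:forest} and Markov's inequality give \eqref{eq:m3}.
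\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
For central rules, read $\beta_m/p$ for $\rl$ and $r^*_{\mathrm c}$ for $r^*$. We use the distributions of Example~\ref{ex:hard}. For all of them $\sup D<1$, so the integral in \eqref{eq:m3} vanishes.

\emph{Case 1: $r^*=\rv$.} Take $\varphi=0$ and the reference value $\xi_-$. Then $\bar\psi_j=\mu_j$. Lemma~\ref{lem:mom} gives $\Delta=O_\P((m/k)^{1/2})$ and
\[
\Delta_j=M_j^\circ-\mu_jM_0^\circ+O_\P(\eta+m/k).
\]
The remainder is $o_\P(\varsigma)$, since $\varsigma=n^{-\rv+o(1)}$ and $\gamma>\rv$. By \eqref{eq:lin}, each of $\hat\xi-\xi_-$ and $\hat u$ is, up to $o_\P(\varsigma)$, a nonzero constant times a statistic $F(g)$ of Lemma~\ref{lem:clt}. Here $\chi(E)$ is a linear combination of $\xi_-E-\mu_1$ and $e^{-\xi_-E}-\mu_2$. Thus $(\hat\xi-\xi_-)/\varsigma$ has a nondegenerate normal limit and $\hat u=O_\P(\varsigma)$. By \eqref{eq:linQ}, the signed quantile error divided by $\varsigma(z^*-z_n)$ has the same limit. Both errors exceed $n^{-r}$ with probability tending to one.

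\emph{Case 2: $r^*=\rt<\rv$.} Let $\delta=n^{-r'}$ with $r^*<r'<\min(r,\rv,\gamma,\rho)$, and take $\varphi\equiv\delta$. Then $e^{z_n-z_0}\le n^{-c}$ and $z^*-z_0\to\infty$. From \eqref{eq:hard},
\[
|\bar\psi_j-\mu_j(\xi_-)|\le2\delta\,\E(E+z_n-z_0)_+=2\delta e^{z_n-z_0}.
\]
With the reference value $\xi_-$, \eqref{eq:m2} and \eqref{eq:m3} give $\Delta=O_\P(\delta n^{-c})$. By Lemma~\ref{lem:lin}, $\hat\xi=\xi_-+o_\P(\delta)$ and $\log\hat Q_x(\tau)=\xi_-z^*+o_\P(\delta)$. The true values are $\xi_-+\delta$ and $\xi_-z^*+\delta(z^*-z_0)$. Both errors exceed $\delta/2>n^{-r}$ with probability tending to one.

\emph{Case 3: $r^*=\rl<\min(\rt,\rv)$.} Let $\delta=n^{-r'}$ with $r^*<r'<\min(r,\rt,\rv,\gamma)$. Now $z_0<z_n$. For every admissible $\varphi$,
\[
\bar\psi_j(y)=\Psi_j\big(\xi(x)+\varphi(y)-\varphi(x),\ \{\varphi(y)-\varphi(x)\}(z_n-z_0)\big).
\]
Define the smoothing bias
\begin{equation}\label{eq:bias}
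B_\varphi(x)=\E_\varphi F_b(\varphi)-\varphi(x).
\end{equation}
By Lemma~\ref{lem:forest}, $F(\varphi)-\varphi(x)=B_\varphi(x)+O_\P(\delta(s/n)^{1/2})$. Take the reference value $\xi(x)$. A Taylor expansion of $\Psi_j$, together with \eqref{eq:m2} and \eqref{eq:m3}, gives $\Delta=O_\P(\delta\log n)$ and
\[
(\Delta_1,\Delta_2)^\top=B_\varphi(x)\,\Sigma_{\xi(x)}(1,z_n-z_0)^\top+O_\P(\delta n^{-c}).
\]
Lemma~\ref{lem:lin} then yields
\[
\hat\xi(x)-\xi(x)=B_\varphi(x)+o_\P(\delta),\qquad
\log\frac{\hat Q_x(\tau)}{Q_x(\tau)}=(z^*-z_0)B_\varphi(x)+o_\P(\delta).
\]
Proposition~\ref{prop:loc} provides a $\varphi$ with $|B_\varphi(x)|\ge c\delta$ at the fixed test point, respectively on a set of volume at least $c$. This completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
The threshold in (a) is given by Lemma~\ref{lem:unif} with $N=n$ and $z=z_n$. Since $dr^*\le\beta_m$ and $2r^*\le\beta_k-\beta_m$, we have $(d+2)r^*\le\beta_k$.

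For (b), let $\delta=n^{-r'}$ with $r<r'<\min(r^*,\gamma)$, and take $r'<r^*_{\mathrm c}$ if $r<r^*_{\mathrm c}$. Let $\vartheta=(\xi,\lambda)$ be the tail parameter of Lemma~\ref{lem:model}. It satisfies $D(y)\lesssim\|\vartheta(y)-\vartheta(x)\|+(k/n)^\rho$. It suffices to find a rule with
\begin{equation}\label{eq:goal}
\E F_b(\|\vartheta(\cdot)-\vartheta(x)\|)\lesssim\delta,
\end{equation}
where the expectation includes $x$ if it is random. Indeed, Lemma~\ref{lem:mom} and Markov's inequality then give $\Delta=O_\P(\delta\log^Cn)$ for the reference value $\xi(x)$. By Lemmas~\ref{lem:lin} and~\ref{lem:model}, both errors are $O_\P(\delta\log^Cn)=o_\P(n^{-r})$.

\emph{Selection.} If $r'<\beta_m/p$, put $\hat S=S_0=\{1,\dots,p\}$ and $d'=p$. The rule below then ignores the responses, so it is central. Otherwise $r'<\min(\beta_m/d,\beta_s/\Gamma)$. Put $d'=d$, and let $\hat S$ be the set of Proposition~\ref{prop:screen}, computed from $\cJ$. Let $S_0$ be the nonrandom set of coordinates whose influence exceeds the bound in that proposition. With probability $1-O(1/n)$ we have $S_0\subset\hat S\subset S$.

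In both cases put $\vartheta_0(y)=\E[\vartheta(X)\mid X_{S_0}=y_{S_0}]$ and $g=\|\vartheta-\vartheta_0\|$. Resampling the coordinates outside $S_0$ one at a time shows that $\sup g\lesssim\delta$ for a fixed test point, and $\int g\lesssim\delta$ for a random one.

\emph{Splitting.} Choose $\pi\in(0,1)$ with $2\pi<\beta_m/d'-r'$. Every node with at least $2\kappa$ points of $\cI$ is split at their median along one coordinate. With probability $\pi$ this coordinate is drawn uniformly from $\{1,\dots,p\}$. Otherwise it is the next element of $\hat S$ in cyclic order along the path from the root, or the first coordinate if $\hat S$ is empty. This rule is regular, and its leaves have the required sizes.

We may work on the event above and on the event of Lemma~\ref{lem:rect} for the counts of $\cI$, since their complements contribute $O(1/n)$ to \eqref{eq:goal}. Let $l=\lfloor\log_2(m/\log^5n)\rfloor$. Nodes of depth at most $l$ have at least $\frac12\kappa\log^5n-1$ points. Each of the first $l$ splits on a path therefore multiplies the side that is cut by $\frac12+O(1/\log n)$. Suppose that $l'$ of these splits on the path to $x$ use the uniform draw. Then each coordinate of $\hat S$ is cut at least $(l-l')/d'-1$ times, and the corresponding side of the leaf is $\lesssim2^{l'}m^{-1/d'}$. Since $\E2^{l'}=(1+\pi)^l\le n^{2\pi}$, Lemma~\ref{lem:model}(b) gives $\E F_b(\|\vartheta_0(\cdot)-\vartheta_0(x)\|)\lesssim\delta$.

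It remains to bound the mean of $g(x)+F_b(g)$. At a fixed point we use $\sup g\lesssim\delta$. At a random point, note that $\int w_{i,b}(x)\dd x$ is at most the volume of the leaf of $X_i$ divided by $\kappa$, which is $\lesssim1/s$. Hence $\int F_b(g)\dd x\lesssim s^{-1}\sum_{i\in\cI}g(X_i)$, and the mean of the right side is $\lesssim\delta$. This proves \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}

\begin{proof}
By the two theorems, we have to maximize $r^*_{\mathrm c}$ or $r^*$. The inequality $r<r^*$ holds if and only if $\beta_m+2r<\beta_k<1-r/\rho$ and
\[
\text{either}\quad\beta_m>pr,\qquad\text{or}\quad\beta_m>dr\ \text{ and }\ \beta_s>\Gamma r.
\]
The first alternative is the condition for $r<r^*_{\mathrm c}$. It can be met if and only if $(2+1/\rho+p)r<1$, and then it can be met with $\beta_s=\beta_m$. The second alternative can be met if and only if $(2+1/\rho+d'')r<1$, where $d''=\max(d,\Gamma)$ under the restriction $\beta_s=\beta_m$, $d''=\max(d,\Gamma-2)$ under the restriction $\beta_s<\beta_k$, and $d''=d$ without restriction. In the last case $\Gamma r<1$ holds automatically. This gives Table~\ref{tab}.

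For the last claim, let $r>1/(2+1/\rho+d)$ and take $\delta=n^{-r'}$ with $1/(2+1/\rho+d)<r'<\min(r,\rho)$. By \eqref{eq:tv} below, two admissible functions that differ on a set of volume $O(\delta^d)$ give laws of the full sample at total variation distance $o(1)$. If their values at $x$ are $0$ and $\delta$, the targets differ by at least $\delta$. The two probabilities of an error of at least $\delta/2$ then sum to at least $1-o(1)$. For a fixed point, apply this to $0$ and the function \eqref{eq:bump}. For a random point, draw $\varphi$ from \eqref{eq:poisson} and apply it, given $x$ and $\cN^\circ$, to the two events in Step~3 of the proof of Proposition~\ref{prop:loc}.
\end{proof}

\subsection{Main results}

\begin{proposition}[Limits of localization]\label{prop:loc}
Let $\delta=n^{-r'}$, where $r'>\rl$, or where $r'>\beta_m/p$ and the rule is central. There is an admissible $\varphi$ such that the bias \eqref{eq:bias} satisfies $|B_\varphi(x)|\ge c\delta$ at the fixed test point or, in the case of a random test point, on a set of volume at least $c$.
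\end{proposition}

\begin{proof}
We have $m\delta^p\to0$, and at least one of the following holds:
\[
\text{(a) } m\delta^d\to0,\qquad\text{(b) the rule is central},\qquad\text{(c) } s\delta^\Gamma\to0.
\]
Let $\nu_a$ be the density of $\log Y$ in \eqref{eq:hard} given $\varphi(X)=a$. These densities agree below $\xi_-z_0$. Above this value they are exponential, with mass $t$ and mean excess $\xi_-+a$. For $a,a'\in[0,\delta]$, therefore,
\begin{equation}\label{eq:chi}
\chi^2(\nu_a\,\|\,\nu_{a'})=\frac{t(a-a')^2}{(\xi_-+a)(\xi_-+2a'-a)}\le Ct\delta^2.
\end{equation}
Bounding the Kullback--Leibler divergence by $\chi^2$ and using Pinsker's inequality, we obtain
\begin{equation}\label{eq:tv}
\mathrm{TV}(P_\varphi^{N},P_{\varphi'}^{N})^2\le CN\delta^{2+1/\rho}\,|\{\varphi\ne\varphi'\}|.
\end{equation}

For each set $S$ of $d$ coordinates we define a prior $\Lambda_S$ on admissible functions. For a fixed test point it is the point mass at
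\begin{equation}\label{eq:bump}
\varphi(y)=(\delta-\|y_S-x_S\|_\infty)_+.
\end{equation}
For a random test point it is the law of
\begin{equation}\label{eq:poisson}
\varphi(y)=\min\big\{\delta,\ (\mathrm{dist}_\infty(y_S,\cN)-\delta)_+\big\},
\end{equation}
where $\cN$ is a Poisson process on $\R^d$ with intensity $\delta^{-d}$. In \eqref{eq:poisson}, $\varphi(y)$ depends only on the points of $\cN$ within distance $2\delta$ of $y_S$, and its law depends neither on $y$ nor on $S$. Because of this stationarity, a single observation carries no information about $S$, although $\nu_a$ is not linear in $a$.

Let $A_S=\{y:\|y_S-x_S\|_\infty>4\delta\}$, and let $W_S=F_b(\1_{A_S})$ be the weight that a tree puts far from $x$ in the coordinates $S$.

\emph{Step 1: some $S$ is missed.} We claim that there is an $S$ with
\begin{equation}\label{eq:far}
\int\E_\varphi W_S\dd\Lambda_S(\varphi)\ge d/p-o(1),
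\end{equation}
where the left side is averaged over $x$ if $x$ is random. In case (a), \eqref{eq:K} gives $\E_\varphi(1-W_S)\le m(8\delta)^d\to0$ for every $S$.

In cases (b) and (c) we find a law $\bar P$ with uniform predictors, not depending on $S$, such that the left side of \eqref{eq:far} equals $\E_{\bar P}W_S+o(1)$. This is enough. A point $y$ with $\|y-x\|_\infty>4\delta$ belongs to $A_S$ for at least a fraction $d/p$ of the sets $S$. By \eqref{eq:K}, the average of $\E_{\bar P}W_S$ over $S$ is then at least $(d/p)\{1-m(8\delta)^p\}$.

In case (b) we take $\bar P=P_0$, by Lemma~\ref{lem:central}. In case (c) with a fixed point we take $\bar P=P_0$, by \eqref{eq:tv}. In case (c) with a random point, let $\bar\nu=\E\nu_{\varphi(y)}$, and let $\bar P$ make $\log Y$ independent of $X$ with density $\bar\nu$. Put
\[
\omega(a,a')=\int(\nu_a-\bar\nu)(\nu_{a'}-\bar\nu)/\bar\nu.
\]
By \eqref{eq:chi}, the convexity of $\chi^2$ in its second argument and the Cauchy--Schwarz inequality, $|\omega|\le Ct\delta^2$. For independent $\varphi,\varphi'$ from $\Lambda_S$ we have $\E\omega(\varphi(y),\varphi'(y))=0$ for every $y$, and
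\[
1+\chi^2\Big(\int P_\varphi^s\dd\Lambda_S\,\Big\|\,\bar P^s\Big)=\E(1+\Omega)^s\le\E e^{s\Omega},
\qquad\Omega=\int\omega(\varphi(y),\varphi'(y))\dd y.
\]
Cut the cube of the coordinates $S$ into equal cubes of side between $5\delta$ and $6\delta$, and divide them into $2^d$ classes by the parities of their positions. The contributions to $\Omega$ of the cubes in one class are independent, centered and bounded by $Ct\delta^{2+d}$. There are at most $\delta^{-d}$ of them. H\"older's inequality over the classes and Hoeffding's lemma give
\[
\E e^{s\Omega}\le\exp(Cs^2t^2\delta^{4+d})=\exp\{C(s\delta^\Gamma)^2\}\to1.
\]
So the mixture is within total variation distance $o(1)$ of $\bar P^s$, and \eqref{eq:far} follows.

\emph{Step 2: fixed test point.} The function \eqref{eq:bump} has its maximum $\delta$ at $x$ and vanishes on $A_S$. Hence $|B_\varphi(x)|\ge\delta\,\E_\varphi W_S$, and \eqref{eq:far} gives the result.

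\emph{Step 3: random test point, when (b) or (c) holds or $s\delta^d\to0$.} Fix $x$. Let $\cN^\circ$ be $\cN$ with the points within distance $2\delta$ of $x_S$ removed, and let $\varphi^\circ$ be the corresponding function \eqref{eq:poisson}. Then $\varphi=\varphi^\circ$ on $A_S$. The laws of $(X_i,w_{i,b}(x))_{i\in\cI}$ under $P_\varphi$ and $P_{\varphi^\circ}$ are within total variation distance $o(1)$, uniformly in $x$ and $\cN$. In case (b) this is Lemma~\ref{lem:central}. Otherwise it follows from \eqref{eq:tv}, because $s\delta^{2+1/\rho+d}\to0$.

If $\cN$ has no point within distance $2\delta$ of $x_S$, then $\varphi=\varphi^\circ$ and $\varphi(x)=\delta$, so that
\[
|B_\varphi(x)|\ge\E_{\varphi^\circ}F_b\big((\delta-\varphi^\circ)\1_{A_S}\big).
\]
If $\cN$ has a point within distance $\delta$ of $x_S$, then $\varphi(x)=0$, so that
\[
|B_\varphi(x)|\ge\E_{\varphi}F_b(\varphi^\circ\1_{A_S})\ge\E_{\varphi^\circ}F_b(\varphi^\circ\1_{A_S})-o(\delta).
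\]
These two events are disjoint and independent of $\cN^\circ$, and each has probability at least $e^{-4^d}$. The two lower bounds add up to $\delta\,\E_{\varphi^\circ}W_S-o(\delta)$, and $\E_{\varphi^\circ}W_S=\E_\varphi W_S+o(1)$. With \eqref{eq:far} we get
\[
\iint|B_\varphi(x)|\dd x\dd\Lambda_S(\varphi)\ge e^{-4^d}\delta\,\{d/p-o(1)\}.
\]
Some $\varphi$ therefore has $\int|B_\varphi|\ge c\delta$. Since $|B_\varphi|\le\delta$, it has $|B_\varphi|\ge c\delta/2$ on a set of volume at least $c/2$.

\emph{Step 4: random test point, remaining case.} Here (a) holds and $\beta_m<\beta_s$, so $\kappa\ge n^c$. Take
\[
\varphi(y)=\frac\delta2\Big\{1+\cos\Big(\frac{y_1+\dots+y_d}{d\delta}\Big)\Big\}.
\]
Apply Lemma~\ref{lem:rect} to $\cI$ with $g=1$ and $g=\varphi/\delta$. With probability $1-o(1)$, every leaf has volume at least $1/m$, and the average of $\varphi$ over its $\cI$-points is within $o(\delta)$ of the mean of $\varphi$ over the leaf. One of the first $d$ sides of such a leaf has length at least $m^{-1/d}$, which is of larger order than $\delta$. Integrating along this side shows that the mean is $\delta/2+o(\delta)$. Thus $B_\varphi(x)=\delta/2-\varphi(x)+o(\delta)$ uniformly in $x$, and the claim follows.
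\end{proof}

For the next result, the \emph{influence} of a coordinate $j$ is defined in terms of points $y,y'$ that differ only in that coordinate. For a fixed test point it is the supremum of $\|\vartheta(y)-\vartheta(y')\|$. For a random test point it is the mean of this quantity when $y$ and $y'_j$ are independent and uniform.

\begin{proposition}[Selection within one tree]\label{prop:screen}
Let $\delta=n^{-r'}$ with $0<r'<\beta_s/\Gamma$. From $s/2$ observations one can compute a set $\hat S$ such that, with probability $1-O(1/n)$, $\hat S\subset S$ and every $j\notin\hat S$ has influence at most $\delta\log^Cn$.
\end{proposition}

\begin{proof}
Let $t=\delta^{1/\rho}$ and $z_0=\log(1/t)$. Coordinates outside $S$ have influence zero.

\emph{Fixed test point.} Here $st\ge\delta^{-(d+2)}$. Apply Lemma~\ref{lem:unif} at the levels $z_0$ and $z_0+1$, and take the union of the two selected sets. An unselected coordinate changes $q_y$ at these levels by $\lesssim\delta$. By Lemma~\ref{lem:model}(a), $\xi(y)=q_y(z_0+1)-q_y(z_0)+O(\delta)$ and $\lambda(y)=q_y(z_0)-\xi(y)z_0+O(\delta)$. The claim follows.

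\emph{Random test point.} Here $st\delta^{2+d/2}\ge n^c$. Let $H=\lceil\log n\rceil$ and fix a coordinate $j$. A \emph{strip} $G$ is the product of $[0,1]$ in coordinate $j$ and a cube of the grid of mesh $1/H$ in the other coordinates. Let $f_v(y)=\P(\log Y>v\mid X=y)=e^{-z_y(v)}$. Let $\bar f_v$ be its mean over $G$, and let $\mathsf A f_v$ be its average over coordinate $j$. For $v\asymp\log n$, Lemma~\ref{lem:model}(c) shows that $\log f_v$ is $CH$-Lipschitz. On $G$, therefore,
\begin{equation}\label{eq:strip}
\mathsf Af_v\asymp\bar f_v,\qquad f_v\le CH\bar f_v,\qquad f_{v+1}\asymp f_v.
\end{equation}

We first choose a level for each strip, using $N'=\lfloor s/4\rfloor$ observations. Let $v_G$ be the smallest integer $v\ge0$ such that at most $N't|G|$ of them have $X_i\in G$ and $\log Y_i>v$. Let $v_-$ be the largest integer with $\bar f_v>2t$, and $v_+$ the smallest with $\bar f_v<t/2$. Both are of order $\log n$. Since $N't|G|\ge n^c$, Chernoff's bound gives $v_-<v_G\le v_+$ for all strips with probability $1-O(1/n)$. By \eqref{eq:strip}, we then have $\bar f_v\asymp t$ for $v\in\{v_G,v_G+1\}$. We condition on these observations.

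Fix $G$, one of the two levels $v$, and a set $T\ni j$ of $d$ coordinates. Write $f=f_v$, and let $\|\cdot\|_G$ be the norm of $L^2(G)$. Let $\Pi_T$ be the orthogonal projection onto the functions of $y_T$ that are constant on the cells of the grid of mesh $1/(H\lceil1/\delta\rceil)$. Then $\Pi=\Pi_T-\Pi_{T\setminus\{j\}}=(1-\mathsf A)\Pi_T$ is an orthogonal projection of rank $\lesssim\delta^{-d}$. If $j\notin S$, then $\Pi f=0$. If $T=S$, then $|f-\Pi_Tf|\lesssim\delta t$ on $G$, and so
\begin{equation}\label{eq:approx}
\|f-\mathsf Af\|_G\lesssim\|\Pi f\|_G+\delta t.
\end{equation}

Divide the remaining observations into $\lceil\log^2n\rceil$ blocks of equal size $N$. On each block compute
\[
U=\frac1{N(N-1)}\sum_{i\ne i'}\zeta_i\zeta_{i'}\Pi(X_i,X_{i'}),\qquad\zeta_i=\1\{X_i\in G,\ \log Y_i>v\},
\]
where $\Pi(\cdot,\cdot)$ is the kernel of $\Pi$. Then $\E U=\|\Pi f\|_G^2$. The conditional mean of a summand given observation $i$ is $\zeta_i\,\Pi f(X_i)$, and the squared kernel integrates to the rank. Since $f\lesssim t$ on $G$,
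\[
\V U\lesssim\frac{t\|\Pi f\|_G^2}N+\frac{t^2\delta^{-d}}{N^2}\le n^{-c}\big(\|\Pi f\|_G^2+\delta^2t^2\big)^2.
\]
By Chebyshev's inequality, the event $U>\delta^2t^2/2$ has probability at most $1/4$ if $\Pi f=0$, and at least $3/4$ if $\|\Pi f\|_G\ge\delta t$. Put $j$ in $\hat S$ if, for some $(G,v,T)$, this event occurs in a majority of the blocks. By Hoeffding's inequality and a union bound, the following holds with probability $1-O(1/n)$. We have $\hat S\subset S$, and every $j\in S\setminus\hat S$ satisfies $\|\Pi f\|_G<\delta t$ for $T=S$, for all strips and both levels.

For such a $j$, let $\epsilon(y)=\sum_v|f_v(y)/\mathsf Af_v(y)-1|$, summed over the two levels of the strip containing $y$. By \eqref{eq:strip} and \eqref{eq:approx}, and because there are only $H^{p-1}$ strips, $\int\epsilon\lesssim\delta$. Let $y,y'$ differ only in coordinate $j$. We claim that
\begin{equation}\label{eq:pair}
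\|\vartheta(y)-\vartheta(y')\|\lesssim\epsilon(y)+\epsilon(y')+\delta.
\end{equation}
As $\vartheta$ is bounded, we may assume $\epsilon(y)+\epsilon(y')\le1/2$. Since $\mathsf Af_v(y)=\mathsf Af_v(y')$, we then have $|z_y(v)-z_{y'}(v)|\le2\{\epsilon(y)+\epsilon(y')\}$ at both levels. By Lemma~\ref{lem:model}(a), the identities
\[
1/\xi(y)=z_y(v_G+1)-z_y(v_G),\qquad\lambda(y)=v_G-\xi(y)z_y(v_G)
\]
hold up to errors of order $f_{v_G}(y)^\rho\lesssim\delta$, and likewise at $y'$. This proves \eqref{eq:pair}. Integrating it bounds the influence of $j$.
\end{proof}

\subsection{Other results}

\begin{lemma}[Central rules do not see the perturbation]\label{lem:central}
Let $\delta=n^{-r'}$ with $r'>0$. Couple the distributions $P_\varphi$ by using the same $(X_i,E_i)$ in \eqref{eq:hard} and the same randomness at each node. For a central rule, with probability $1-o(1)$ uniformly in $x$, the leaf of $x$ is the same for all admissible $\varphi$.
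\end{lemma}

\begin{proof}
Call $i\in\cJ$ extreme if $E_i>z_0$, which has probability $t$. Apply Lemma~\ref{lem:rect} to $\cJ$ with $g=1$ and $g=\1\{e>z_0\}$. In every rectangle of volume at least $(\log^4n)/s$, the fraction of extreme points is then $O(t+1/\log n)$. By \eqref{eq:cross}, the smaller rectangles that contain $x$ lie in one set of volume $\lesssim1/s$. This set contains an extreme point with probability $\lesssim t=n^{-r'/\rho}$. So, with probability $1-o(1)$, every rectangle that contains $x$ and $N$ points of $\cJ$ has at least $\lceil\tau_0N\rceil$ points that are not extreme.

The responses of these points do not depend on $\varphi$, and they are smaller than all extreme responses. In a node containing $x$, the pairs $(\min(Y_i,y_0),\1\{Y_i>y_0\})$ therefore do not depend on $\varphi$. Induction along the path from the root completes the proof.
\end{proof}

\begin{lemma}[Uniform estimation of a sparse quantile]\label{lem:unif}
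Let $N\le n$ and $z\ge c\log n$ satisfy $k'=Ne^{-z}\ge n^c$. Put $h=1/\lceil(k')^{1/(d+2)}\rceil$ and $\varepsilon=h\log^2n$. From $N$ observations one can compute a set $\hat S$ and a function $\hat q$ such that the following holds with probability $1-O(1/n)$. We have $\hat S\subset S$, a change of one coordinate outside $\hat S$ changes $q_y(z)$ by at most $6\varepsilon$, and $\sup_y|\hat q(y)-q_y(z)|\le C\varepsilon$.
\end{lemma}

\begin{proof}
For a set $T$ of at most $d$ coordinates, a cell over $T$ is a set $A\subset[0,1]^p$ that restricts $y_T$ to one cube of the grid of mesh $h$. Let $q_A$ be the $(1-e^{-z})$-quantile of $\log Y$ given $X\in A$. It lies between the infimum and the supremum of $q_y(z)$ over $A$. Let $\hat q_A$ be the smallest $v$ such that at most $k'|A|$ observations have $X_i\in A$ and $\log Y_i>v$. By Lemma~\ref{lem:model}(c), the expected number of such observations is at most $k'|A|e^{-c\varepsilon}$ for $v=q_A+\varepsilon$, and at least $k'|A|e^{c\varepsilon}$ for $v=q_A-\varepsilon$. Since $k'|A|\varepsilon^2\ge c\log^4n$, Chernoff's bound gives $|\hat q_A-q_A|\le\varepsilon$ for all cells with probability $1-O(1/n)$. We work on this event.

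Put $j$ in $\hat S$ if two cells $A,A'$ over the same $T$, differing only in coordinate $j$, have $|\hat q_A-\hat q_{A'}|>2\varepsilon$. If $j\notin S$, then $q_A=q_{A'}$, so $\hat S\subset S$. On a cell $A$ over $S$ we have $|q_y(z)-q_A|\le Ch\log n\le\varepsilon$. This gives the bound $6\varepsilon$ for $j\in S\setminus\hat S$. It follows that $q_y(z)$ varies by at most $C\varepsilon$ on each cell over $\hat S$. Let $\hat q(y)=\hat q_A$ for the cell $A$ over $\hat S$ that contains $y$, and put $\hat q=0$ whenever this is not defined.
\end{proof}

\begin{lemma}[Properties of the model]\label{lem:model}
Under Assumption~\ref{ass:model}, let $\lambda(x)=\log c(x)+\int_0^\infty\alpha_x(e^v)\dd v$ and $\vartheta=(\xi,\lambda)$.
\begin{itemize}
\item[(a)] $|q_x(z)-\lambda(x)-\xi(x)z|\le(L/\rho)e^{-\rho z}$ and $|q_x(z)-q_y(z)|\le L(1+2z)\|x-y\|$.
\item[(b)] $\vartheta$ is bounded and $\|\vartheta(x)-\vartheta(y)\|\le C(\|x-y\|\log n+1/n)$.
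\item[(c)] For $z\ge C$, the slope of $q_x$ lies in $[\xi_-/2,2\xi_+]$. For $v\ge C$, the inverse $z_x(v)=q_x^{-1}(v)$ is of order $v$, has slope in $[1/(2\xi_+),2/\xi_-]$, and satisfies $|z_x(v)-z_y(v)|\le Cv\|x-y\|$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) and the bounds on the slopes follow directly from \eqref{eq:model}, and they imply $z_x(v)\asymp v$. For (b), split the integral defining $\lambda$ at $v=\rho^{-1}\log n$. Use the Lipschitz condition on the first piece and the second-order bound on the other. For the last claim in (c), write $z=z_y(v)$. Then
\[
\tfrac12\xi_-|z_x(v)-z|\le|v-q_x(z)|=|q_y(z)-q_x(z)|,
\]
and (a) applies.
\end{proof}

\end{document}
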